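# Learning Quantum States Prepared With Few Redundant Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Clifford circuit with $t$ $T$-gates destroys some number $\nu\le t$ of the $n$ independent Pauli stabilizers of $|0^n\rangle$. Grewal, Iyer, Kretschmer, and Liang learn its output in time exponential in $\nu$. We show that a learner can instead pay only for the *slack* $\sigma=t-\nu$: the output can be learned to trace distance $\varepsilon$ in time $(n/\varepsilon)^{\mathrm{poly}(\sigma)}$, however large $t$ is. The same algorithm learns, in time $(n/\varepsilon)^{\mathrm{poly}(t)}$, the output of Clifford gates and $t$ single-qubit non-Clifford gates on an arbitrary unknown product state. Both guarantees hold in the worst case. We also show that pseudorandom states require $n+\frac12\log_2n-O(1)$ $T$-gates.

## 1 Introduction

*Stabilizer dimension*, the number of independent Pauli operators that fix a state, connects the cost of preparing a state to the cost of learning it. The state $|0^n\rangle$ has stabilizer dimension $n$. Clifford gates preserve this number, and a $T$-gate lowers it by at most one. So a circuit with $t$ $T$-gates outputs a state of stabilizer dimension $n-\nu$ for some $\nu\le t$. Grewal, Iyer, Kretschmer, and Liang [GIKL25] learn such a state in time $\mathrm{poly}(n,2^\nu,1/\varepsilon)$.

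Their algorithm pays for every lost stabilizer, and the remaining $t-\nu$ gates are free. We call $\sigma=t-\nu$ the *slack* of the circuit, and ask whether the accounting can be reversed. *Can a learner get the lost stabilizers for free and pay only for the slack?*

Zero slack is understood. The output is then a product state in an unknown Clifford frame [FBFT25, LC26], and recent algorithms recover that frame [Hau26, AJEB26]. They need an exact tensor factorization, which need not survive one further gate. We show that the answer is nevertheless yes.

**Theorem 1.1** (Informal version of Corollary 6.10). *Let $|\psi\rangle$ be prepared from $|0^n\rangle$ by Clifford gates and $t$ $T$-gates, and suppose that its stabilizer dimension is at most $n-t+\sigma$. Given $\sigma$ and copies of $|\psi\rangle$, one can learn $|\psi\rangle$ to trace distance $\varepsilon$, with high probability, in time $(n/\varepsilon)^{\mathrm{poly}(\sigma)}$.*

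The promise is an *upper* bound on stabilizer dimension, and the state may have no stabilizers at all. The $T$-gates can be replaced by arbitrary rotations $e^{i\theta Z}$. Together with [GIKL25], the theorem says that a hard instance needs many gates that destroy stabilizers and also many that do not.

The exponent is $O(\sigma^3\log^2\sigma)$ for $\sigma\ge2$. The time is therefore polynomial for constant slack and quasipolynomial for polylogarithmic slack. We do not obtain $\mathrm{poly}(n,2^\sigma)$. Since $\sigma\le t$, time $\mathrm{poly}(n)2^{o(\sigma)}$ is impossible under the cryptographic assumption discussed in [GIKL25].

### 1.1 Our Contributions

We prove Theorem 1.1 by learning a larger class of states (Definition 3.1). This also lets us drop the assumption that the circuit starts from $|0^n\rangle$.

**Theorem 1.2** (Informal version of Corollary 6.10). *The output of Clifford gates and $t$ single-qubit non-Clifford gates on an arbitrary unknown product of pure single-qubit states can be learned in time $(n/\varepsilon)^{\mathrm{poly}(t)}$.*

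These states can have exponentially small stabilizer fidelity, and their measurement distributions are believed to be classically hard to sample even when $t=0$ [YJS19]. To our knowledge, no subexponential-time learner was known for $t=1$.

As an application, random circuits with $n+O(1)$ $T$-gates can be learned in polynomial time, except with an arbitrarily small constant probability over the circuit (Corollary 6.11). A simple part of our analysis also gives a lower bound.

**Theorem 1.3** (Informal version of Theorem 4.1). *Pseudorandom states on $n$ qubits require $n+\frac12\log_2n-O(1)$ $T$-gates. Security against time $2^{\Omega(n)}$ requires $(1+\Omega(1))n$ $T$-gates.*

The argument from stabilizer dimension gives $n$ gates and stops there [GIKL24].

### 1.2 Main Ideas

**A classical problem.** Every gate that destroys a stabilizer can be moved into the input. This leaves a product state in a hidden frame $\mathbb F_2^{2n}=V_1\oplus\dots\oplus V_n$, followed by at most $\sigma$ Pauli rotations. Up to a fixed shift, a Bell sample has the form $x=s+b$. The components $s_i\in V_i$ are independent and nonzero, and $b$ lies in a hidden subspace $B$ of small dimension. The vector $b$ may touch every hidden qubit, and we assume nothing about its dependence on $s$.

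**Isolating a few qubits.** If $B=0$, the conditions $s_i\ne0$ are quadratic equations in $x$, as in [Hau26, AJEB26]. In general, a small set $J$ of hidden qubits still satisfies equations of higher degree. Linear algebra finds all such equations, but mixed over all choices of $J$. We keep only those that are invariant under $O(\log n)$ random translations, for constant slack. With inverse-polynomial probability, the survivors describe exactly the constraint on one suitable $J$. The key point is that random translations can stand in for the unknown translations by $B$ (Lemma 6.5).

**Approximate cuts.** We next condition on a value of $x_J$ modulo $B$ that determines $b$ on almost all relevant qubits. This restores the quadratic equations. It may also create spurious ones, but a noticeable fraction of all the equations are close in rank to true ones. Their radicals approximate subsets of the hidden qubits. Sums and intersections of $O(\log n)$ radicals then give a Clifford frame in which $|\psi\rangle$ is close to a matrix product state of small bond dimension.

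**Summary.** The algorithm (1) draws Bell samples, (2) finds an event that restores their quadratic equations, (3) builds a Clifford frame from those equations, and (4) runs matrix product state tomography. It repeats these steps and keeps the best hypothesis.

### 1.3 Related Work

Bell sampling was used to learn stabilizer states in [Mon17], and states with few non-Clifford gates in [GIKL25, LOH24, HG24]. Later algorithms tolerate noise or scale with stabilizer extent [CGYZ24, AD26, ADGG26]. Their guarantees are exponential on the class studied here.

The closest works are by Haug [Hau26] and by Aguilar, Jerbi, Eisert, and Bittel [AJEB26]. Both recover a hidden tensor factorization from quadratic equations on Bell samples, an idea that we reuse. They allow factors of logarithmic size and output a factorized hypothesis. Our factors are single qubits, and our hypothesis is a Clifford circuit applied to a matrix product state.

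Both works assume that each Pauli expectation is either $\pm1$ or bounded away from $\pm1$. We need no such gap, which addresses a question of Haug for single-qubit factors. Aguilar et al. ask about doped Clifford circuits applied to shallow-circuit states. Theorem 1.2 settles the case of product inputs and constantly many non-Clifford gates.

Several of our tools have precedents. Lemma 3.2(b) is the disentangling argument of [FBFT25, LC26]. Removing structured noise with polynomial equations follows Arora and Ge [AG11]. Guessing directions that preserve a desired equation resembles the kernel attack on MinRank [GC00]. Lemma 6.8 is a quantitative quadratic case of the principle that bias implies low rank on restricted alphabets [GK22].

## 2 Preliminaries

Vector spaces of labels and polynomials are over $\mathbb F_2$. If $\mathcal L$ is an affine space, $L$ denotes its direction. The fidelity of two pure states is $|\langle\psi|\phi\rangle|^2$, and their trace distance is $\sqrt{1-|\langle\psi|\phi\rangle|^2}$. We assume $n\ge2$.

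### 2.1 Polynomials

We identify polynomials with functions. On a space of dimension at most $2n$, those of degree at most $d$ form a vector space of dimension at most $(2n+1)^d$.

Write $\partial_vF(x)=F(x+v)+F(x)$. If $\deg F=d\ge1$, then $\partial_{v_1}\cdots\partial_{v_d}F$ is independent of $x$ and is a nonzero multilinear form in $v_1,\dots,v_d$.

A *quadratic* is a polynomial of degree at most two. Its *polar form* $\beta_F(v,w)=\partial_v\partial_wF$ is alternating, and $|\mathbf E_x(-1)^{F(x)}|\le2^{-\operatorname{rank}(\beta_F)/2}$ for uniform $x$. The *radical* of a form $\beta$ is $\{v:\beta(v,\cdot)=0\}$.

**Fact 2.1** (Schwartz–Zippel on grids). *Let $S_i\subseteq\mathcal L_i$, and let $s_i\in S_i$ be independent, each taking every value with probability at least $\eta$. If $F$ has degree at most $d$ on $\prod_i\mathcal L_i$ and does not vanish on $\prod_iS_i$, then $\Pr[F(s)\ne0]\ge\eta^d$.*

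*Proof.* Fix $p_i\in S_i$. Expand $F$ on the grid in the basis $\prod_{i\in I}1[s_i=c_i]$, where $c_i\ne p_i$. Only sets with $|I|\le d$ occur. Take a term with $|I|$ largest. Its coefficient is unchanged by any assignment to the coordinates outside $I$, so some assignment on $I$ then makes $F$ nonzero. ∎

### 2.2 Symplectic Vector Spaces

Let $V=\mathbb F_2^{2n}$, with symplectic product $[\cdot,\cdot]$ and symplectic complement $\perp$. For subspaces, let
$$\operatorname{dist}(E,E')=\dim(E+E')-\dim(E\cap E').$$
This is the least number of steps from $E$ to $E'$, where a step adds one vector or passes to a hyperplane.

**Fact 2.2.** *The maps $E\mapsto K+E$, $E\mapsto K\cap E$, and $E\mapsto E^\perp$ do not increase distance. Restricting an alternating form to a hyperplane moves its radical by at most $1$ and changes its rank by at most $2$.*

*Proof.* Each of the three maps sends one step to at most one step. If the hyperplane does not contain the radical, the new radical is their intersection. Otherwise, the new radical lies between the old one and the orthogonal space of the hyperplane, which is one dimension larger. The rank bound follows. ∎

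### 2.3 Bell Sampling

For $y=(a,b)\in V$, let $W_y$ be the Hermitian Pauli operator proportional to $X^aZ^b$. A *Bell sample* of $|\psi\rangle$ is the outcome of measuring $|\psi\rangle^{\otimes2}$ in the Bell basis. We label it by the $x\in V$ for which every $W_y\otimes W_y$ has eigenvalue $(-1)^{[x,y]+a\cdot b}$. The Bell states with labels in $\mathrm{Sym}=\{(a,b):a\cdot b=0\}$ form a basis of the symmetric subspace.

### 2.4 Matrix Product States

A pure state is a *matrix product state* (MPS) of bond dimension $\chi$ if, for every $j$, its Schmidt rank between the first $j$ qubits and the rest is at most $\chi$. From its description one can compute a preparation circuit of size $\mathrm{poly}(n,\chi)$ [SSV+05]. We use a robust form of MPS tomography [CPF+10].

**Theorem 2.3** ([BBK+24, Theorem B.2]). *Suppose an $n$-qubit state has fidelity at least $f$ with an MPS of bond dimension $\chi$. Using $\mathrm{poly}(n,\chi,1/\gamma,\log(1/\delta))$ copies and time, one can output, with probability $1-\delta$, an MPS of bond dimension $\mathrm{poly}(n,\chi,1/\gamma)$ whose fidelity with the state is at least $f-\gamma$.*

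## 3 On Perturbed Product States

Both learning theorems concern the following class.

**Definition 3.1.** A state $|\psi\rangle$ is *$r$-perturbed* if
$$|\psi\rangle=U|\Phi\rangle,\qquad|\Phi\rangle=C\,|\phi_1\rangle\cdots|\phi_n\rangle,$$
where the $|\phi_i\rangle$ are single-qubit states, $C$ is Clifford, and $U$ is a unitary in the complex span of $\{W_b:b\in B\}$ for a subspace $B\subseteq V$ with $\dim B\le r$.

### 3.1 Circuits That Prepare Them

**Lemma 3.2.**

*(a) The output of Clifford gates and $t$ single-qubit gates on a product state is $2t$-perturbed.*

*(b) Apply $e^{i\theta_1W_{p_1}},\dots,e^{i\theta_tW_{p_t}}$ to a stabilizer state with unsigned stabilizer group $G\subseteq V$. Let $a$ be the rank of $p_1,\dots,p_t$ in $V/G$. The result is $(t-a)$-perturbed and has stabilizer dimension at least $n-a$.*

*In particular, a circuit of Clifford gates and rotations $e^{i\theta Z}$ on $|0^n\rangle$ with slack at most $\sigma$ outputs a $\sigma$-perturbed state.*

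*Proof.* For (a), commute all Clifford gates to the start of the circuit. Each other gate becomes a combination of Pauli operators from a two-dimensional subspace.

For (b), we show by induction on $t$ that the state is $C(|\xi\rangle|0^{n-a}\rangle)$ for a Clifford $C$, where:

- $|\xi\rangle$ is an $a$-qubit product state followed by $t-a$ Pauli rotations;
- $C$ maps the $Z$-strings on the last $n-a$ qubits onto $G\cap\langle p_1,\dots,p_t\rangle^\perp$.

This holds for $t=0$. For the next axis $p$, write $C^\dagger W_pC=P'\otimes P''$ with Hermitian Pauli factors. The operator $P''$ is diagonal exactly when $p\in G+\langle p_1,\dots,p_t\rangle$. In that case $a$ is unchanged, and the gate acts as $e^{\pm i\theta P'}$ on $|\xi\rangle$.

Otherwise $P''|0^{n-a}\rangle=\omega|v\rangle$ for a phase $\omega$ and a string $v\ne0$. Start from
$$|\xi\rangle\,(\cos\theta|0\rangle+i\omega\sin\theta|1\rangle)\,|0^{n-a-1}\rangle.$$
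Apply $P'$ controlled on qubit $a+1$, then a CNOT circuit on the last $n-a$ qubits taking $|10\cdots0\rangle$ to $|v\rangle$, and then $C$. This Clifford circuit produces the new state. Its first two stages send the $Z$-strings on the last $n-a-1$ qubits to the $Z$-strings that commute with $P''$. This completes the induction.

For the last claim, commute the Clifford gates to the start. Part (b) gives $\nu\le a$, so $t-a\le\sigma$. ∎

### 3.2 Their Bell Samples

Fix a representation as in Definition 3.1. Let $V_i$ be the image under $C$ of the Pauli labels of qubit $i$. Then $V=\bigoplus_iV_i$ is an orthogonal decomposition into symplectic planes. Subscripts such as $x_i$, $x_J$, and $V_J$ refer to this hidden decomposition, and $B_J=\{b_J:b\in B\}$.

**Lemma 3.3.** *There is a fixed $o\in V$ such that a Bell sample $x$ of $|\psi\rangle$ can be coupled with a vector $s$ satisfying $x\in o+s+B$. The components $s_i\in V_i\setminus\{0\}$ are independent, and*
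$$\Pr[s_i=y]=\tfrac12\left(1-\langle\Phi|W_y|\Phi\rangle^2\right)\qquad(y\in V_i\setminus\{0\}).$$
*Moreover, $\mathrm{Sym}$ consists of the $x$ for which $x_i=o_i$ for an even number of $i$.*

*Proof.* Let $x'$ be a Bell sample of $|\Phi\rangle$. Its component $x'_i$ records the eigenvalues of $W_y\otimes W_y$ for $y\in V_i$. After conjugation by $C\otimes C$, this is a Bell measurement of $|\phi_i\rangle^{\otimes2}$. Hence the components are independent.

Let $o_i$ label the singlet outcome, which has probability zero and on which all three nontrivial eigenvalues are $-1$. On the outcome $o_i+y$ with $y\ne0$, only $W_y\otimes W_y$ has eigenvalue $-1$. So $s=x'+o$ has the stated law. The swap of the two registers commutes with $C\otimes C$ and equals the product of the single-qubit swaps, which gives the description of $\mathrm{Sym}$.

Finally, $U$ commutes with $W_y$ for every $y\in B^\perp$. Thus $([x,y])_{y\in B^\perp}$ and $([x',y])_{y\in B^\perp}$ have the same law. Equivalently, $x+B$ and $x'+B$ have the same law, which gives the coupling. ∎

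We call $s$ the *latent vector* of the sample. Let $y_i$ be a least likely nonzero value of $s_i$, and let $\eta_i\le1/3$ be its probability. The three squared expectations sum to one. Hence the other two values, which we call *likely*, each have probability at least $1/4$. They form an affine line with direction $\langle y_i\rangle$.

## 4 Distinguishing From Haar-Random States

Lemma 3.3 already gives a distinguisher, because it forces Bell samples to satisfy an extra equation of low degree.

**Theorem 4.1.** *There is a constant $c_0>0$ with the following property. For $1\le r\le c_0n$, a test running in time $(n/r)^{O(r)}$ always accepts states prepared from $|0^n\rangle$ by Clifford gates and at most $n+r$ rotations $e^{i\theta Z}$. It accepts a Haar-random state with probability at most $0.01+o(1)$. If $3\cdot4^r<n$, the time is $\mathrm{poly}(n)$.*

*Proof.* Put $d=8$ if $3\cdot4^r<n$, and $d=6r$ otherwise. Let $m$ be the number of monomials of degree at most $d+2$ on $V$. Draw $2^{d+3}(m+5)$ Bell samples. Accept if some $F$ of degree at most $d$ vanishes on them while $F\cdot1_{\mathrm{Sym}}\ne0$. Since $1_{\mathrm{Sym}}$ is quadratic, this is linear algebra within the stated time.

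Consider a state of the given form. If it has a stabilizer $\pm W_y$ with $y\ne0$, then $[x,y]$ is constant on its Bell samples. It is not constant on $\mathrm{Sym}$, which contains zero and all unit vectors, so the test accepts.

Otherwise the slack is at most $r$, and the state is $r$-perturbed. We find a set $J$ of $d/2$ hidden qubits on which $x_J$ misses some value.

- If $d=6r$, any $J$ works, since $x_J$ takes at most $3^{3r}2^r<4^{3r}$ values.
- If $3\cdot4^r<n$, identify each $V_i$ with $\mathbb F_2^2$. Four of the linear maps $b\mapsto b_i$ on $B$ coincide. On these four qubits, the values $x_i+o_i=s_i+b_i$ avoid the common value $b_i$, so they are never all distinct.

The indicator of a missing value has degree at most $d$. It does not vanish on $\mathrm{Sym}$, which projects onto $V_J$ by Lemma 3.3 because $|J|<n$. Again the test accepts.

Now let the state be Haar-random, and fix $F$ with $F\cdot1_{\mathrm{Sym}}\ne0$. The average Bell distribution is uniform on $\mathrm{Sym}$. By Fact 2.1, $\Pr[F(x)=1]$ therefore has mean at least $2^{-d-2}$. It is a $4$-Lipschitz function of the state, so by Lévy's lemma it is below $2^{-d-3}$ with probability $\exp(-\Omega(2^{n-2d}))$.

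For small $c_0$ we have $4^dm\le2^{n/2}$, so a union bound covers all of the at most $2^m$ choices of $F$. Outside this bad event, some $F$ survives the samples with probability at most $2^me^{-m-5}<0.01$. ∎

## 5 Tomography Reduces to Finding Approximate Cuts

We now show that rough information about the hidden frame is enough for tomography. Fix a set $A\subseteq[n]$. The qubits outside $A$ will be treated as stabilizer states. For $I\subseteq A$, put
$$P_I=V_I+\langle y_i:i\notin A\rangle.$$

**Definition 5.1.** Subspaces $(M,K_1,\dots,K_\ell)$ form a *$(c,\kappa)$-cut system for $A$* if there are $I_1,\dots,I_\ell\subseteq A$ such that:

1. $\operatorname{dist}(M,P_A)\le c$, and $\operatorname{dist}(K_j,P_{I_j})\le c$ for every $j$;
2. at most $\kappa$ elements of $A$ have any given pattern of membership in $I_1,\dots,I_\ell$.

**Theorem 5.2.** *Let $|\psi\rangle$ be $r$-perturbed. Given the subspaces of a $(c,\kappa)$-cut system for $A$, one can compute in time $\mathrm{poly}(n,2^\ell)$ a Clifford circuit $\widehat C$ such that $\widehat C|\psi\rangle$ has fidelity at least $1-\sum_{i\notin A}\eta_i$ with an MPS of bond dimension $2^{r+\kappa+4(\ell+2)c}$.*

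*Proof.* We first build a chain of subspaces. Give $i\in A$ the $\ell$-bit label $a(i)$ whose $j$th bit is $0$ exactly when $i\in I_j$. Read labels as integers, with the first bit most significant. Writing $\circ_0$ for intersection and $\circ_1$ for sum, define
$$E_a=K_1\circ_{a_1}\big(K_2\circ_{a_2}\cdots(K_\ell\circ_{a_\ell}M^\perp)\big)\quad(0\le a<2^\ell),\qquad E_{2^\ell}=E_{2^\ell-1}+M.$$
These spaces increase with $a$, because both operations are monotone and $K\cap E\subseteq K+E'$ always holds.

Let $A_a=\{i\in A:a(i)<a\}$. Since $P_A^\perp=P_\emptyset$, the same formulas give $P_{A_a}$ when $K_j$ and $M$ are replaced by $P_{I_j}$ and $P_A$. By Fact 2.2,
$$\operatorname{dist}(E_a,P_{A_a})\le\Delta:=(\ell+2)c.$$
If the symplectic product has rank $2m_a$ on $E_a$, it follows that $\big|m_a-|A_a|\big|\le\Delta$.

Apply symplectic Gram–Schmidt along the chain, so that the first $m_a$ symplectic pairs lie in $E_a$. Put $m=m_{2^\ell}$, and let $p$ be the dimension of the radical of $E_{2^\ell}$. Use a basis of this radical as the $Z$-vectors of pairs $m+1,\dots,m+p$, and complete to a symplectic basis of $V$. Let $\widehat C$ map this basis to the standard one [AG04].

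For each $i\notin A$, replace $|\phi_i\rangle$ by the nearest eigenstate of the single-qubit Pauli operator $C^\dagger W_{y_i}C$. Call the resulting states $|\Phi'\rangle$ and $|\psi'\rangle=U|\Phi'\rangle$. Each replacement has fidelity $\frac12(1+|\langle\Phi|W_{y_i}|\Phi\rangle|)\ge1-\eta_i$. It remains to bound the Schmidt ranks of $\widehat C|\psi'\rangle$.

Define
$$h(E)=\log_2\dim\operatorname{span}_{\mathbb C}\{W_y|\psi'\rangle:y\in E\}.$$
This function is monotone, and adding a vector to $E$ increases it by at most one. The vectors $W_y|\Phi'\rangle$ with $y\in P_I$ span $2^{|I|}$ dimensions. Expanding $U$ gives $h(P_I)\le|I|+r$, and so
$$h(E_a)\le m_a+r+2\Delta.$$

If $E$ is spanned by the first $j$ symplectic pairs, then $2^{h(E)}$ is $2^j$ times the Schmidt rank of $\widehat C|\psi'\rangle$ at position $j$. That rank is thus at most $2^{r+2\Delta}$ when $j=m_a$. The same bound holds for $m\le j\le m+p$, since then $E$ lies in the span of $E_{2^\ell}$ and $j-m$ further vectors.

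Every position is within $\kappa+2\Delta$ of one of these. Indeed, $m_0\le\Delta$ and $m_{a+1}-m_a\le\kappa+2\Delta$. Also $m+p\ge n-2\Delta$, because
$$2m+p\ge\dim P_A-\Delta=n+|A|-\Delta\ge n+m-2\Delta.$$
Moving a cut by one qubit changes the Schmidt rank by at most a factor of two, which proves the bound. ∎

## 6 Finding Approximate Cuts Using Bell Measurements

We may assume $r\ge2$. Set
$$g=\lceil5\ln(18r)\rceil,\qquad D=2gr,\qquad\ell=\lceil2\log_2n\rceil,$$
$$N_0=\lceil10^4n^3/\varepsilon^2\rceil,\qquad\eta=\frac1{100nN_0},\qquad N_1=2\eta^{-2D}\big((2n+1)^{2D}+5\big),$$
$$k_1=\lceil D\log_2(4n)\rceil+2,\qquad k_2=\lceil4r\ln(4(2n+1)^D)\rceil,\qquad k=k_1+k_2.$$

> **Algorithm 1: Finding a cut system**
>
> **Input:** Copies of $|\psi\rangle$, an integer $r\ge2$, and $\varepsilon\in(0,1)$.
> **Promise:** $|\psi\rangle$ is $r$-perturbed.
>
> All random choices below are uniform and independent.
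>
> 1. Draw $N_0+N_1$ Bell samples. Let $\mathcal M$ be the affine hull of the first $N_0$ together with $r$ samples chosen at random from the list. Let $\mathcal X$ be the set of samples in $\mathcal M$.
> 2. Choose $z_1,\dots,z_k\in M$. Compute a basis of the polynomials of degree at most $D$ on $\mathcal M$ that vanish on $\mathcal X$ and are invariant under translation by every $z_j$. Let $\mathcal T$ denote their common zero set.
> 3. Choose $2^{D+4}n$ vectors $w\in M$. Keep $w$ if $1_{\mathcal T}(x)=1_{\mathcal T}(x+w)$ at each of $4^{D+3}n$ random points $x\in\mathcal M$. Let $H$ be the span of the vectors kept.
> 4. Choose a coset $\mathcal H\subseteq\mathcal M$ of $H$. Compute the space $\mathcal Q$ of quadratics on $\mathcal H$ that vanish on $\mathcal X\cap\mathcal H$.
> 5. Choose $\ell$ elements of $\mathcal Q$, and let $K_1,\dots,K_\ell\subseteq H$ be the radicals of their polar forms. **Return** $(M,K_1,\dots,K_\ell)$.

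**Theorem 6.1.** *Algorithm 1 runs in time $(n/\varepsilon)^{O(r\log r)}$. With probability at least $(n/\varepsilon)^{-O(r^3\log^2r)}$, it returns an $(O(r),O(r^2\log r))$-cut system for a set $A$ with $\sum_{i\notin A}\eta_i\le\varepsilon^2/100$.*

We analyze the steps in order, each time assuming that the earlier ones succeeded. Translating all samples by a fixed vector does not change the distribution of the output, so we take $o=0$ in Lemma 3.3.

### 6.1 The Latent Vectors Fill a Grid

Call a hidden qubit $i$ *active* if $s_i=y_i$ in one of the first $N_0$ samples, and let $A$ be the set of active qubits. For $i\in A$, put $S_i=V_i\setminus\{0\}$ and $\mathcal L_i=V_i$. For $i\notin A$, let $S_i=\mathcal L_i$ be the line of likely values.

Write $S=\prod_iS_i$ and $\mathcal L=\prod_i\mathcal L_i$, so that $L=P_A$. A sample is *regular* if its latent vector lies in $S$. The first $N_0$ samples are regular by definition.

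**Lemma 6.2.** *With probability at least $0.95$, all of the following hold.*

1. *The first $N_0$ latent vectors have affine hull $\mathcal L$.*
2. *We have $\eta_i\ge\eta$ for $i\in A$, and $\sum_{i\notin A}\eta_i\le\varepsilon^2/100$.*
3. *Every polynomial of degree at most $2D$ on $\mathcal L$ that vanishes on the latent vectors of all regular samples vanishes on $S$.*

*Proof.* Let $e_i$ be the affine function on $V_i$ that vanishes exactly on the likely values, and let $f_i$ be an affine function that separates those two values. Evaluating a function on the first $N_0$ latent vectors gives a column in $\mathbb F_2^{N_0}$. Let $Y_i$ be the span of the all-ones column and the columns $e_j,f_j$ for $j\ne i$.

If (1) fails, a nonconstant affine function on $\mathcal L$ vanishes on these vectors. So for some $i$, either $f_i\in Y_i$, or $e_i+f_i\in Y_i$, or $0\ne e_i\in Y_i$.

Condition on $Y_i$, which is independent of qubit $i$. Fix at most $2n$ pivot rows whose entries determine an element of $Y_i$. Each of the first two events has probability at most $(3/4)^{N_0-2n}$. The third requires a nonzero pivot entry, so its probability is at most
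$$\min\{2n\eta_i,(1-\eta_i)^{N_0-2n}\}\le\sqrt{2n/(N_0-2n)}.$$
Summing over $i$ shows that (1) fails with probability at most $0.02$.

Some qubit with $\eta_i<\eta$ is active with probability at most $nN_0\eta=0.01$. Also,
$$\mathbf E\sum_{i\notin A}\eta_i=\sum_i\eta_i(1-\eta_i)^{N_0}\le n/N_0.$$
By Markov's inequality, (2) fails with total probability at most $0.02$.

Given (2), each later sample is regular with probability at least $1/2$. Conditioned on that, its latent components are independent and take every value in $S_i$ with probability at least $\eta$. Put $m=(2n+1)^{2D}$. By Fact 2.1 and a union bound, (3) fails with probability at most $2^me^{-m-5}<0.01$. ∎

Assume these properties. The hull of the first $N_0$ samples and the hull of all regular samples both equal $\mathcal L$ modulo $B$. Their dimensions thus differ by at most $r$. With probability at least $(N_0+N_1)^{-r}$, Step 1 makes $\mathcal M$ exactly the hull of the regular samples. Assume that it does.

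Since $\mathcal M+B=\mathcal L+B$, we have $\operatorname{dist}(M,P_A)\le2r$. We can also choose an affine map $\Lambda:\mathcal L\to\mathcal M$ with $\Lambda(u)\in u+B$. Let $\lambda$ be its linear part, and let $B_0=B\cap M$. Then
$$\mathcal M=\Lambda(\mathcal L)+B_0,\qquad x\in\Lambda(s)+B_0\ \text{ for every regular sample}.\tag{1}$$

### 6.2 A Small Set of Qubits Reveals the Perturbation

**Lemma 6.3.** *There are $J\subseteq A$ and $A'\subseteq A\setminus J$, with $|J|\le gr$ and $|A\setminus A'|\le gr(r+1)$, such that:*

1. *for $b\in B$, the projection $b_J$ determines $b_{A'}$;*
2. *some $s^*\in S_J$ satisfies $(s^*+B_J)\cap S_J=\{s^*\}$;*
3. *if $p\in V_J$ and $p+S_J\subseteq S_J+B_J$, then $p\in B_J$.*

*Proof.* Start with $A_1=A$. Choose $J_j\subseteq A_j$ of size at most $r$ such that $b_{J_j}$ determines $b_{A_j}$ for $b\in B$, and put $A_{j+1}=A_j\setminus J_j$. The dimensions of $B_{A_j}$ are nonincreasing and lie in $\{0,\dots,r\}$. Among the first $(r+1)g$ indices, some $g$ consecutive ones therefore have the same dimension.

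Let this run start at $j_0$. Let $J$ be the union of its sets $J_j$, and put $A'=A_{j_0}\setminus J$. For each $j$ in the run, $b_{J_j}$ determines $b_{A_{j_0}}$. This gives (1) and the size bounds.

Let $|v|$ count the nonzero components of $v$, and put $\theta=\sqrt{2/3}$. Our choice of $g$ gives $3r\theta^g\le1/6$. For every $p\in V_J$, the AM–GM inequality over the run and the injectivity of $B_J\to V_{J_j}$ yield
$$\sum_{b\in B_J}\theta^{|p+b|}\le\frac1g\sum_j\sum_{b\in B_J}\theta^{g|(p+b)_{J_j}|}\le(1+3\theta^g)^r<1.2.$$

For uniform $s\in S_J$, we have $\Pr[s+v\in S_J]=\theta^{2|v|}$. Taking $p=0$, the expected number of nonzero $b\in B_J$ with $s+b\in S_J$ is below $0.2$. This proves (2).

If $p\notin B_J$, then every $|p+b|\ge1$. The expected number of $b\in B_J$ with $s+p+b\in S_J$ is then below $1.2\,\theta<1$. This proves (3). ∎

### 6.3 Random Translations Isolate That Set

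Fix $J$, $A'$, and $s^*$ as in Lemma 6.3. Steps 2 and 3 aim to find
$$\mathcal T^*=\{x\in\mathcal M:x_J\in S_J+B_J\},\qquad H^*=\{w\in M:w_J\in B_J\}.$$
The map $\mathcal M\to V_J/B_J$ is onto, and its fibers are the cosets of $H^*$. Hence $H^*$ has index at most $2^D$ in $M$. By Lemma 6.3(3), $H^*$ is exactly the group of translations that preserve $\mathcal T^*$. Every sample, regular or not, has $s_J\in S_J$, so $\mathcal X\subseteq\mathcal T^*$.

Write $S'$ and $\mathcal L'$ for the products of $S_i$ and $\mathcal L_i$ over $i\notin J$. Our first lemma eliminates the equations on these other qubits.

**Lemma 6.4.** *Suppose that a subspace $Y\subseteq L'$ projects onto $\bigoplus_{i\in I}L_i$ for every $I\subseteq[n]\setminus J$ with $|I|\le D$. If $F$ has degree at most $D$ on $\mathcal L'$, is $Y$-invariant, and vanishes on $S'$, then $F=0$.*

*Proof.* Otherwise $F$ has degree $d\ge1$. The multilinear form $\omega(v_1,\dots,v_d)=\partial_{v_1}\cdots\partial_{v_d}F$ is nonzero, and it vanishes when any argument lies in $Y$. Choose vectors $v_j$, each supported on one qubit, with $\omega(v_1,\dots,v_d)\ne0$ and with as many distinct qubits as possible.

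Suppose that $v_1$, say, shares its qubit with another argument. Choose $z\in Y$ that agrees with $v_1$ on all the qubits in use. Replacing $v_1$ by $v_1+z$ preserves the value of $\omega$. But $v_1+z$ is a sum of vectors supported on single unused qubits, and one of them must give a nonzero value. This contradicts maximality.

The qubits are therefore distinct. Every nonzero vector of $L_i$ is a difference of two points of $S_i$. So $\omega(v_1,\dots,v_d)$ is the sum of $F$ over a cube inside $S'$, which is zero. This is a contradiction. ∎

The second lemma removes the need to know $B$.

**Lemma 6.5.** *Let $\mathcal F$ be a space of functions on $\mathcal T^*$ of dimension at most $m$. Suppose there are $j\ge1$ vectors in $H^*$ such that no nonzero $F\in\mathcal F$ is invariant under all of them. Then $\lceil2j\ln(4m)\rceil$ uniformly random vectors of $H^*$ have the same property with probability at least $3/4$.*

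*Proof.* Let $\mathcal F'\subseteq\mathcal F$ be the space invariant under the random vectors drawn so far. Let $c(z)$ be the codimension in $\mathcal F'$ of its $z$-invariant functions. Then $c(z+z')\le c(z)+c(z')$.

One of the given vectors, say $z^*$, has $c(z^*)\ge\dim\mathcal F'/j$. For uniform $z\in H^*$, the vector $z+z^*$ is also uniform, so
$$2\,\mathbf E\,c(z)=\mathbf E\,[c(z)+c(z+z^*)]\ge\dim\mathcal F'/j.$$
Each draw thus multiplies the expected dimension by at most $1-1/(2j)$. The final expectation is at most $1/4$, and Markov's inequality applies. ∎

**Proposition 6.6.** *With probability at least $2^{-kD-2}$, Steps 2 and 3 give $\mathcal T=\mathcal T^*$ and $H=H^*$.*

*Proof.* All the $z_j$ lie in $H^*$ with probability at least $2^{-kD}$. Condition on this event. The indicator of $\mathcal M\setminus\mathcal T^*$ has degree at most $2|J|\le D$, vanishes on $\mathcal X$, and is $H^*$-invariant. Hence $\mathcal T\subseteq\mathcal T^*$.

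For the reverse inclusion, let $H_0=\lambda(B_J)+B_0$, which has dimension at most $2r$. By (1),
$$H^*=H_0+\lambda(L'),\qquad\mathcal T^*=H_0+\Lambda(S_J\times\mathcal L').$$
We can therefore generate $z_j$ as a uniform element of $H_0$ plus $\lambda(u_j)$, with $u_j\in L'$ uniform.

At most $(4n)^D$ nonzero linear functionals on $L'$ involve at most $D$ qubits. With probability at least $3/4$, none of them vanishes on all of $u_1,\dots,u_{k_1}$. The span of these vectors then satisfies the hypothesis of Lemma 6.4.

Consider the polynomials $F$ of degree at most $D$ on $\mathcal M$ that vanish on $\mathcal X$ and are invariant under $z_1,\dots,z_{k_1}$. Let $\mathcal F$ be the space of their restrictions to $\mathcal T^*$. We claim that such a restriction is zero if it is $H_0$-invariant.

Indeed, by (1) and $B_0$-invariance, $F(\Lambda(s))=0$ for every regular sample. By Lemma 6.2(3), $F\circ\Lambda$ vanishes on $S$. For each $a\in S_J$, the polynomial $v\mapsto F(\Lambda(a+v))$ on $\mathcal L'$ thus vanishes on $S'$. It is also invariant under $u_1,\dots,u_{k_1}$, so it is zero by Lemma 6.4. The formula for $\mathcal T^*$ proves the claim.

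Now apply Lemma 6.5 to $2r$ vectors spanning $H_0$. With probability at least $3/4$, no nonzero element of $\mathcal F$ is invariant under the last $k_2$ translations. Hence $\mathcal T=\mathcal T^*$ with conditional probability at least $1/2$.

In Step 3, every $w\in H^*$ is then kept. Any other $w$ fails each comparison with probability at least $2^{-D}$, so some such vector is kept with probability at most $1/4$. The expected number of draws until those in $H^*$ span $H^*$ is at most $2n\cdot2^{D+1}$. By Markov's inequality and a union bound, $H=H^*$ with probability at least $1/2$. ∎

### 6.4 The Quadratics Give Approximate Cuts

Assume $H=H^*$. With probability at least $2^{-D}$, Step 4 chooses
$$\mathcal H=\{x\in\mathcal M:x_J\in s^*+B_J\}.$$
Assume this too. For $F\in\mathcal Q$, define the quadratic $F_0(v)=F(\Lambda(s^*+v))$ on $\mathcal L'$.

**Lemma 6.7.** *For each $i\in A'$, there is $q_i\in\mathcal Q$ with $(q_i)_0(v)=1[v_i=0]$. The polar form of $(q_i)_0$ is $[v_i,v_i']$.*

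*Proof.* By Lemma 6.3(1), there is a linear map $\mu_i:B_J\to V_i$ with $\mu_i(b_J)=b_i$. Define the quadratic
$$q_i(x)=1[x_i+\mu_i(x_J+s^*)=0]\qquad(x\in\mathcal H).$$
If $x\in u+B$ and $u_J=s^*$, then $q_i(x)=1[u_i=0]$. This gives the formula for $(q_i)_0$. Its polar form is the unique nonzero alternating form on $V_i$.

By Lemma 6.3(2), every sample in $\mathcal H$ has $s_J=s^*$. Hence $q_i(x)=1[s_i=0]=0$ on these samples. ∎

The space $\mathcal Q$ may contain many other quadratics. To control them, call $w=(w_i)_{i\notin J}$ a *transversal* if $w_i\in L_i\setminus\{0\}$ for all $i$. For a quadratic $G$ on $\mathcal L'$, let $\tau(G)$ be the largest rank of the alternating matrix $(\beta_G(w_i,w_j))_{i,j}$ over all transversals. Adding an affine function or any $(q_i)_0$ to $G$ does not change $\tau(G)$.

**Lemma 6.8.** *Let $G$ be a quadratic on $\mathcal L'$, and let $\tau=\tau(G)$.*

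*(a) For uniform $v\in S'$, we have $|\mathbf E(-1)^{G(v)}|\le2^{1-\tau/400}$.*

*(b) There are a set $I\subseteq A\setminus J$ and a subspace $E\subseteq L'$ of codimension at most $3\tau$ such that $\beta_G(v,v')=\sum_{i\in I}[v_i,v'_i]$ for all $v,v'\in E$.*

*Proof.* Fix a transversal $w^*$ attaining $\tau$. Its matrix has a nonsingular principal submatrix $\Gamma$ on a set $I^*$ of size $\tau$.

For (a), sample $v$ by choosing a uniform pair of distinct points in each $S_i$, and then a uniform point of the resulting cube. The differences of the pairs form a uniform transversal $w$. The set $I'=\{i\in I^*:w_i=w_i^*\}$ contains each element of $I^*$ independently, with probability at least $1/3$. On the cube, the bias is at most $2^{-\operatorname{rank}\Gamma[I']/2}$.

Suppose $\operatorname{rank}\Gamma[I']\le\tau/200$, and let $I_0\subseteq I'$ index a nonsingular principal submatrix of that rank. The Schur complement of $\Gamma[I_0]$ in $\Gamma$ is nonsingular and alternating, and it vanishes on $(I'\setminus I_0)^2$. Its Pfaffian is nonzero, so its nonzero entries contain a perfect matching of $I^*\setminus I_0$. This matching can be chosen from $I_0$ alone, and none of its edges lies inside $I'$.

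There are at most $2^{0.046\tau}$ choices for $I_0$. The low-rank event therefore has probability at most
$$2^{0.046\tau}(8/9)^{199\tau/400}\le2^{-\tau/400}.$$
Outside this event, the bias on the cube is at most $2^{-\tau/400}$. This proves (a).

For (b), let $Y=\langle w^*_i:i\in I^*\rangle$, on which $\beta_G$ is nondegenerate. Let $\pi$ project along $Y$ onto its $\beta_G$-orthogonal complement, and put $\beta'(v,v')=\beta_G(\pi v,\pi v')$.

If $v\in L_i$ and $v'\in L_j$ for distinct $i,j\notin I^*$, then $\beta'(v,v')=0$. Otherwise $\beta_G$ would have rank $\tau+2$ on $Y+\langle v,v'\rangle$, which is spanned by part of a transversal. On a single $L_i$, the alternating form $\beta'$ is either zero or, if $i$ is active, the symplectic product.

Let $I$ be the set of $i\notin I^*$ on which it is nonzero. Take $E=\{v:\pi v=v,\ v_{I^*}=0\}$, which has codimension at most $\tau+2\tau$. ∎

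Call $F\in\mathcal Q$ *good* if $\tau(F_0)\le\tau_0:=1500r$.

**Lemma 6.9.** *At least a $2^{-r^2-1}6^{-r}$ fraction of $\mathcal Q$ is good.*

*Proof.* Let $b^{(1)},\dots,b^{(m)}$ be a basis of $B_0$, where $m\le r$. Let $\mathcal Q'\subseteq\mathcal Q$ consist of the $F$ whose polar form vanishes on $B_0\times B_0$. It has codimension at most $r^2$. For $F\in\mathcal Q'$,
$$F\Big(\Lambda(s^*+v)+\sum_ac_ab^{(a)}\Big)=F_0(v)+\sum_{a=1}^mc_aF_a(v),\tag{2}$$
where each $F_a$ is affine in $v$ and depends linearly on $F$.

Form the matrix $\Theta(v)$ with a row $(F_1(v),\dots,F_m(v))$ for each $F\in\mathcal Q'$. Let $\Theta^+(v)$ have the additional column $(F_0(v))_F$. Let $\rho\le r$ be the maximum rank of $\Theta(v)$ over $v\in S'$.

Suppose a regular sample has latent vector $s^*+v$. By (1) and (2), the additional column is a combination of the others, so $\Theta^+(v)$ has rank at most $\rho$. Now take any minor of $\Theta^+$ of order $\rho+1$. It has degree at most $r+2\le D$. Multiplying it by $1[s_J=s^*]$ gives a polynomial of degree at most $2D$ on $\mathcal L$ that vanishes on the latent vectors of all regular samples. By Lemma 6.2(3), $\Theta^+(v)$ has rank at most $\rho$ for *every* $v\in S'$.

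Some minor of $\Theta$ of order $\rho$ does not vanish on $S'$, where the empty minor is $1$. By Fact 2.1, it is nonzero on at least a $3^{-r}$ fraction of $S'$. At each such point the two matrices have equal rank, so some $c\in\mathbb F_2^m$ makes (2) vanish for all $F\in\mathcal Q'$.

A single $c$ therefore works for at least a $6^{-r}$ fraction of $S'$. Averaging first over $F$ gives
$$\mathop{\mathbf E}_{v\in S'}\ \mathop{\mathbf E}_{F\in\mathcal Q'}(-1)^{F_0(v)+\sum_ac_aF_a(v)}\ge6^{-r}.$$
So for at least a $6^{-r}/2$ fraction of $F\in\mathcal Q'$, the quadratic $F_0+\sum_ac_aF_a$ has bias at least $6^{-r}/2$ on $S'$. For these $F$, Lemma 6.8(a) gives $\tau(F_0)\le400(2+r\log_26)\le\tau_0$. ∎

### 6.5 Completing the Proof

*Proof of Theorem 6.1.* The $q_i$ are linearly independent, and the good quadratics form a union of cosets of their span. Fix a representative of each good coset, and apply Lemma 6.8(b) to its $F_0$ to obtain $I$ and $E$. Adding $q_i$ toggles the membership of $i$ in $I$ and leaves $E$ valid. We thus assign a set $I(F)$ to every good $F$. If $F$ is uniform among the good quadratics, then $I(F)\cap A'$ is a uniform subset of $A'$.

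Fix a good $F$, and put $E'=\{v\in E:\lambda(v)=v\}$. Since $\lambda(v)+v\in B$, this space has codimension at most $3\tau_0+r$ in $L'$. It also lies in $H$, with codimension at most $3\tau_0+3r$, because $\dim H\le\dim L'+2r$.

On $E'$, the form $\beta_F$ agrees with $\sum_{i\in I(F)}[v_i,v_i']$. The radical of the latter form on $L'$ is $P_{A\setminus(J\cup I(F))}$. By Fact 2.2,
$$\operatorname{dist}\big(\operatorname{rad}\beta_F,\ P_{A\setminus(J\cup I(F))}\big)\le6\tau_0+4r.$$

Condition on all $\ell$ choices in Step 5 being good. The membership patterns of the elements of $A'$ are then distinct with probability at least $1-\binom n2 2^{-\ell}\ge1/2$. In that case the output is a cut system for $A$ with
$$c=6\tau_0+4r,\qquad\kappa=1+gr(r+1).$$
Lemma 6.2(2) gives the bound on $\sum_{i\notin A}\eta_i$.

Multiplying the conditional probabilities of all the steps, the algorithm succeeds with probability at least
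$$0.95\cdot(N_0+N_1)^{-r}\cdot2^{-kD-2}\cdot2^{-D}\cdot\big(2^{-r^2-1}6^{-r}\big)^\ell\cdot\tfrac12.$$
This has the claimed form, since $D=O(r\log r)$, $N_0+N_1=(n/\varepsilon)^{O(D)}$, and $k=O(rD\log n)$. Whether or not it succeeds, the algorithm only evaluates polynomials and solves linear systems of size $(n/\varepsilon)^{O(D)}$. ∎

**Corollary 6.10.** *Let $r\ge2$ and $\varepsilon,\delta\in(0,1)$. Given $r$ and copies of an $r$-perturbed state $|\psi\rangle$, one can output a Clifford circuit $\widehat C$ and an MPS $|\varphi\rangle$ such that $\widehat C^\dagger|\varphi\rangle$ is within trace distance $\varepsilon$ of $|\psi\rangle$, with probability at least $1-\delta$. The time and number of copies are*
$$(n/\varepsilon)^{O(r^3\log^2r)}\log^2(2/\delta).$$
*One may take $r=\max\{2,\sigma\}$ for circuits of slack at most $\sigma$, and $r=\max\{2,2t\}$ for circuits with $t$ single-qubit non-Clifford gates and a product input.*

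*Proof.* Let $p$ be the probability bound in Theorem 6.1. Repeat the following $\lceil2\ln(2/\delta)/p\rceil$ times. Run Algorithm 1, compute $\widehat C$ as in Theorem 5.2, and apply Theorem 2.3 to $\widehat C|\psi\rangle$ with failure probability $1/2$ and
$$\chi=2^{O(r^2\log r+r\log n)},\qquad\gamma=\varepsilon^2/10.$$
With probability at least $1-\delta/2$, some hypothesis has fidelity at least $1-0.11\varepsilon^2$ with $|\psi\rangle$.

Estimate the fidelity of each hypothesis to within $\varepsilon^2/10$, with total failure probability $\delta/2$, by applying the inverse of its preparation circuit to fresh copies and measuring. The hypothesis with the largest estimate has fidelity at least $1-0.31\varepsilon^2$. The last sentence follows from Lemma 3.2. ∎

**Corollary 6.11.** *Let $r\ge2$, and consider $t$ layers, each an independent uniformly random $n$-qubit Clifford followed by one $T$-gate. If $t\le n+r$, then with probability at least $1-2^{-r}$ the output on $|0^n\rangle$ is $r$-perturbed, so Corollary 6.10 learns it. The same holds for the Choi state of the circuit if $t\le2n+r$.*

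*Proof.* Commute the Clifford gates to the start. The rotation axes are then independent and uniform among the nonzero Pauli labels. The quantity $t-a$ in Lemma 3.2(b) cannot decrease when axes are added, so we may assume $t=n+r$. It exceeds $r$ only if the axes lie in a common hyperplane of $V/G$, which has probability at most $2^n2^{-t}=2^{-r}$.

For the Choi state, the labels on the output register form a complement of $G$ of dimension $2n$. The same argument applies with $2n$ in place of $n$. ∎

For comparison, [Hau26] covers these states for $t<n$. The algorithm of [AJEB26] properly learns the unitary when its axes are independent, which requires $t\le2n$.

## 7 Open Problems

Our running time is polynomial only for constant slack, whereas the test of Theorem 4.1 remains efficient up to slack $\frac12\log_2n-O(1)$.

**Question 7.1.** *Can Clifford+$T$ states of slack $\sigma$ be learned in time $f(\sigma)\,\mathrm{poly}(n,1/\varepsilon)$? Is $f(\sigma)=2^{O(\sigma)}$ possible?*

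We used the fact that each hidden qubit has a forbidden Bell outcome. A pure block of several qubits has forbidden outcomes too, but a region of a general shallow-circuit state need not.

**Question 7.2.** *Does Theorem 1.2 extend to products of constant-size blocks or, as asked in [AJEB26], to inputs prepared by shallow circuits?*
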